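# A Short Proof of Tseng's Convergence Theorem for the Basis Descent Method

Claude

*Autonomous unpublished manuscript*

### Abstract

The basis descent method minimizes a cost $h(Ep)+\langle c,p\rangle$ over a polyhedral set by exact line searches along finitely many directions, taken in almost cyclic order. Tseng's convergence theorem concerns a closed convex function $h$ that is differentiable and strictly convex on the interior of its domain and satisfies a steepness condition at the boundary. It assumes that the method starts at a feasible point interior to the domain of the cost, that the optimal value is finite, and that $E$ maps feasible level sets to bounded sets. It concludes that the images of the iterates under $E$ converge to the common image of the optimal solutions. We give a short proof under exactly these hypotheses. The error bound for linear systems and the auxiliary least-norm sequences of the original proof are replaced by one use of the closedness of a linear image of a polyhedral set. We also repair a faulty step in the original treatment of the boundary.

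**KEY WORDS:** Basis descent, coordinate descent, polyhedral set, essentially smooth function, unbounded level sets.

## 1. Introduction

Dualizing the linear constraints of a strictly convex quadratic or entropy program leads to a problem of the form

$$\begin{array}{ll}\text{Minimize} & h(Ep)+\langle c,p\rangle\\ \text{subject to} & p\in P,\end{array}$$

with $h$ strictly convex and $P$ a box. Classical methods such as those of Hildreth [Hil57] and of Censor and Lent [CeL87] amount to coordinate descent on this problem. Their analysis is delicate because $E$ may have a null space, so that the level sets may be unbounded and the iterates $p^r$ are not known in advance to have a limit point. Tseng [Tse89] extended coordinate descent to an arbitrary polyhedral set $P$. His main result, Proposition 1 of that report, states that $\{Ep^r\}$ converges to the image of the optimal solution set, under Assumptions A and B and the Almost Cyclic rule recalled below.

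Tseng's proof compensates for the lack of compactness with an error bound for linear systems of the type due to Hoffman [Hof52]. On four occasions it replaces a sequence by the least-norm solutions of a family of linear systems: to obtain an optimal solution, to bound the linear term, to treat the boundary of the domain of $h$, and to identify the limit. We know of no different proof in the same generality. Luo and Tseng [LuT92] prove convergence of the iterates themselves when $P$ is a box and $h$ satisfies second-order conditions. Khare and Rajaratnam adapt that analysis to $\ell_1$ penalties, and they too identify the limit of $\{Ep^r\}$ through Hoffman's bound and an auxiliary sequence [KhR15, Lemma 3.5]. Wang and Lin [WaL14] obtain linear rates from an error bound when $h$ is strongly convex with Lipschitz gradient. Beck and Hallak [BeH22] study the accumulation points of a regularized method that also searches along a fixed finite set of directions.

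Our aim is to prove Tseng's theorem with no error bound and no least-norm sequences. We keep his plan of showing that the steps vanish and then comparing one sweep of the method with a fixed feasible point. The main simplification is that this point need not be constructed as a limit. It only has to have the right image under $E$ and be active on the constraints whose slacks tend to zero. Such a point exists because linear images of polyhedral sets are closed, the same classical fact that gives attainment in linear programming. Existence of an optimal solution then needs no separate proof. In addition, the linear term is bounded by a single inequality. Finally, the familiar strict convexity argument for coordinate descent, applied to a short initial piece of a step, shows directly that $p^{r+1}-p^r\to0$, where the original needs two stages.

Sec. 2 states the problem and the hypotheses, and Sec. 3 collects what we need about polyhedral sets. Sec. 4 describes the method and proves the theorem. Sec. 5 corrects two statements of [Tse89] about the boundary condition. Two lemmas, which keep the iterates away from the boundary, are proved in the appendices. All comparisons are with the report [Tse89]; we have not examined the later journal version [Tse91].

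We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathrm{bd}$ for the boundary of a set. For a matrix $A$, $A_i$ is its $i$-th row and $A_I$ is the submatrix with rows indexed by $I$. For a convex function $f$, $\mathrm{dom}(f)$ is the set where $f$ is finite and $C_f$ is the interior of that set. We use freely that $f$ is continuous on $C_f$ and that, if $f$ is differentiable on $C_f$, then $\nabla f$ is continuous there [Roc70, Theorems 10.1 and 25.5].

## 2. Problem Description

The data are a convex function $h:\Re^m\to(-\infty,\infty]$, an $m\times n$ matrix $E$, a vector $c\in\Re^n$ and a polyhedral set $P=\{p\in\Re^n\mid Ap\ge b\}$. The problem is

$$\begin{array}{ll}\text{Minimize} & q(p)=h(Ep)+\langle c,p\rangle\\ \text{subject to} & p\in P.\end{array}\tag{2.1}$$

The following hypotheses, taken from [Tse89], are in force throughout.

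**Assumption A.**

(a) $h$ is closed (lower semicontinuous), $C_h$ is nonempty, and $h$ is differentiable on $C_h$.

(b) Whenever points $t^k\in C_h$ converge to a point $t\in\mathrm{bd}(C_h)$,
$$\frac{h(t^k)-h(t)}{\|t^k-t\|}\to-\infty .$$

(c) $P$ meets $C_q$, $q$ is bounded below on $P$, and $\{Ep\mid p\in P,\ q(p)\le\zeta\}$ is bounded for each $\zeta\in\Re$.

**Assumption B.** The restriction of $h$ to $C_h$ is strictly convex.

By Lemma 1 in Appendix A, $\mathrm{dom}(h)$ is open whenever $m\ge2$. If $E=0$, we may replace $h$ by $h(0)+\|t\|^2$, which leaves $q$ unchanged and preserves both assumptions. We may therefore suppose that

$$\text{either (I) } \mathrm{dom}(h)\text{ is open,}\qquad\text{or (II) } m=1\text{ and }E\ne0.\tag{2.2}$$

In both cases $C_q=\{p\mid Ep\in C_h\}$. [In case (II) this holds because $E$ is an open map.] On this set,

$$\nabla q(p)=E^T\nabla h(Ep)+c.\tag{2.3}$$

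## 3. Contingent Cones and Linear Images of a Polyhedral Set

The contingent cone $K(p)$ at a point $p\in P$ consists of the directions in which a positive step from $p$ remains in $P$. Thus

$$K(p)=\{u\mid A_iu\ge0\text{ for every } i\text{ with }A_ip=b_i\}\ \supseteq\ P-p.\tag{3.1}$$

Given vectors $u^1,\dots,u^\ell$, let $U=\{\pm u^1,\dots,\pm u^\ell\}$. As in [Tse89], these vectors are called a *basis for $K(P)$* if, for every $p\in P$, each element of $K(p)$ is a nonnegative combination of elements of $U\cap K(p)$.

Apart from (3.1), we need only one property of polyhedral sets [Roc70, Theorem 19.3]. We include its classical proof by Fourier–Motzkin elimination.

**Fact 1.** For every matrix $M$ with $n$ columns, the set $\{Mp\mid p\in P\}$ is polyhedral, and hence closed.

**Proof.** Start from the system $Ap\ge b$, $y=Mp$, written as inequalities, and eliminate the coordinates of $p$ one at a time. Each inequality involving a given coordinate bounds it from below or from above by an affine function of the other variables. A value of that coordinate satisfying these bounds exists exactly when every lower bound is at most every upper bound. This is again a finite system of linear inequalities. **Q.E.D.**

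## 4. Convergence of the Basis Descent Method

We recall the method of [Tse89] and its rule for ordering the directions.

**Basis Descent Method**

*Iter. 0.* Fix a basis $\{u^1,\dots,u^\ell\}$ for $K(P)$ and a point $p^0\in P\cap C_q$.

*Iter. r.* Select $w^r$ from the basis. If $\langle\nabla q(p^r),w^r\rangle=0$, let $p^{r+1}=p^r$. Otherwise let $p^{r+1}$ minimize $q$ over $P\cap(p^r+\Re w^r)$.

**Almost Cyclic Rule.** For some integer $\Delta$ and all $r$, each basis vector occurs among $w^{r+1},\dots,w^{r+\Delta}$.

By convexity, $p^{r+1}$ minimizes $q$ over $P\cap(p^r+\Re w^r)$ in both branches of the iteration.

**Proposition 1** (Tseng). Suppose that Assumptions A and B hold and that the Almost Cyclic rule is used. Then the iterates are well defined and lie in $P\cap C_q$. Problem (2.1) has an optimal solution, all its optimal solutions have the same image $t^*$ under $E$, and $Ep^r\to t^*$.

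**Proof.** Write $t^r=Ep^r$. By Lemma 2 in Appendix B, the iterates are well defined, they lie in $P\cap C_q$, and $\{t^r\}$ stays in a compact subset of $C_h$. The costs $q(p^r)$ are nonincreasing and bounded below, so they converge. We first show that

$$p^{r+1}-p^r\to0.\tag{4.1}$$

If not, then, $U$ being finite, there are $u\in U$, $\delta>0$ and a subsequence along which $w^r=\pm u$, $p^{r+1}=p^r+\sigma^ru$ with $\sigma^r\ge\delta$, and $t^r$ converges to some $t\in C_h$. Decrease $\delta$ so that $t+\delta Eu\in C_h$. For $s\in[0,\delta]$, line minimization and convexity give $q(p^{r+1})\le q(p^r+su)\le q(p^r)$. Hence $q(p^r+su)-q(p^r)\to0$ along the subsequence, that is,

$$h(t+sEu)-h(t)+s\langle c,u\rangle=0,\qquad\forall\, s\in[0,\delta].$$

Strict convexity forces $Eu=0$, and then $\langle c,u\rangle=0$. But in that case $\langle\nabla q(p^r),w^r\rangle=0$ by (2.3), so the method does not move. This contradiction proves (4.1).

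Now let $\bar t$ be any limit point of $\{t^r\}$. Choose a subsequence $R$ along which $t^r\to\bar t$ and each slack $A_ip^r-b_i$ has a limit in $[0,\infty]$. Let $I$ be the set of indices for which this limit is zero. Then $(Ep^r,A_Ip^r)\to(\bar t,b_I)$ along $R$, so Fact 1 gives a point $\bar p\in P$ with

$$E\bar p=\bar t,\qquad A_I\bar p=b_I.\tag{4.2}$$

We claim that $\bar p$ is optimal. Take any $u\in U\cap K(\bar p)$, so that $A_Iu\ge0$. For each $r\in R$, choose $k\in\{r+1,\dots,r+\Delta\}$ with $w^k=\pm u$, and put $y^r=p^{k+1}$. By (4.1), $y^r-p^r\to0$. Hence, for large $r\in R$, no constraint outside $I$ is active at $y^r$, and so $u\in K(y^r)$. Since $y^r$ minimizes $q$ over $P\cap(y^r+\Re u)$, it follows that $\langle\nabla q(y^r),u\rangle\ge0$. Along $R$ we have $Ey^r\to E\bar p\in C_h$, so (2.3) yields

$$\langle\nabla q(\bar p),u\rangle\ge0 .$$

These vectors $u$ generate $K(\bar p)$, which contains $P-\bar p$. Since $q$ is convex, $\bar p$ is optimal.

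Finally, let $p^*$ be any optimal solution. Then $q$ is constant on the segment $[\bar p,p^*]$, so $h$ is affine on $[\bar t,Ep^*]$. This segment starts in the open set $C_h$, so strict convexity gives $Ep^*=\bar t$. Thus all optimal solutions have the same image $t^*$, and it is the only limit point of the bounded sequence $\{t^r\}$. **Q.E.D.**

The same argument shows that $q(p^r)$ tends to the optimal value. Indeed, $\langle c,p^r\rangle=q(p^r)-h(t^r)$ converges along $R$. Adding the row $c^T$ to the matrix in Fact 1 therefore gives a point $\bar p\in P$ that satisfies (4.2) and $q(\bar p)=\lim_r q(p^r)$.

## 5. Remarks on the Boundary Condition

Lemma 3 (c) of [Tse89] asserts that all limit points of $\{Ep^r\}$ lie in $C_h$ for *every* sequence in $P\cap C_q$ with nonincreasing costs. This can fail when $m=1$. Let $h(t)=t\log t$ on $[0,\infty)$, with $h(0)=0$ and $h=\infty$ elsewhere, and take

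$$q(p)=h(p_1)+p_2,\qquad P=\Re\times[0,\infty),\qquad p^r=e^{-r-1}\,(1,\ 2r+2).$$

Assumptions A and B hold and $q(p^r)=(r+1)e^{-r-1}$ decreases, yet $Ep^r\to0\notin C_h$. [The last inequality in the proof of that lemma enlarges a positive factor that multiplies a negative quantity.] Lemma 2 below proves the assertion for the sequences that the method generates, which is all that the theorem needs.

It is also remarked in [Tse89, Sec. 2] that every closed, separable, essentially smooth convex function satisfies Assumption A (b). Lemma 1 shows that this is not so: the function $t_1\log t_1+t_2\log t_2$ is finite on the boundary of its domain. Such functions fall outside the hypotheses of Proposition 1, both there and here, and we make no claim about them. The quadratic and entropy applications in [Tse89, Secs. 5.1–5.3] are unaffected, since in each of them $h$ is a conjugate function with an open domain.

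## Appendix A.

The first lemma justifies the alternative (2.2). It rests on the classical observation that a function has only countably many strict local maximizers.

**Lemma 1.** If $m\ge2$, then parts (a) and (b) of Assumption A imply that $\mathrm{dom}(h)$ is open.

**Proof.** We must show that $F=\mathrm{dom}(h)\cap\mathrm{bd}(C_h)$ is empty. Suppose that $z\in F$. By Assumption A (b), there is an open ball $B$ about $z$ such that

$$h(t)\le h(z)-\|t-z\|$$

for all $t\in B\cap C_h$. Since $h$ is closed, this inequality also holds on $B\cap\mathrm{bd}(C_h)$. Hence $B\cap\mathrm{bd}(C_h)\subseteq F$, and $z$ is a strict local maximizer of $h$ on $F$.

Every point of $F$ is therefore the unique maximizer of $h$ on the intersection of $F$ with some ball of rational center and radius, so $F$ is countable. Since $m\ge2$, the set $B\setminus F$ is connected. However, it is the disjoint union of two open sets: $B\cap C_h$, and the part of $B$ outside the closure of $C_h$. Both are nonempty, the second because $C_h$ has a supporting hyperplane at $z$. This is a contradiction. **Q.E.D.**

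## Appendix B.

The second lemma keeps the iterates away from the boundary.

**Lemma 2.** Under Assumption A and (2.2), the iterates of the basis descent method are well defined and lie in $P\cap C_q$, and the points $t^r=Ep^r$ lie in a compact subset of $C_h$.

**Proof.** Given $p^r\in P\cap C_q$, the line minimum is attained. If $Ew^r\ne0$, this is because $q$ is closed and its level sets on $P\cap(p^r+\Re w^r)$ are bounded by Assumption A (c). If $Ew^r=0$, it is because $q$ is affine and bounded below on this closed interval. The cost never increases, so the points $t^r$ stay in a bounded set, again by Assumption A (c). It remains to keep them away from $\mathrm{bd}(C_h)$.

*Case (I).* Here $\mathrm{dom}(q)=C_q$, so all iterates exist and lie in $P\cap C_q$. Take a ball about $t^0$ on which $h$ is at most some constant $\mu$, and choose $\lambda\in(0,1]$ so small that this ball contains $t^0+\lambda(t^r-t^0)$ for all $r$. Then

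$$-\infty<\inf_Pq\ \le\ q\big(p^0+\lambda(p^r-p^0)\big)\ \le\ \mu+(1-\lambda)\langle c,p^0\rangle+\lambda\langle c,p^r\rangle .$$

Thus $\langle c,p^r\rangle$ is bounded below, and $h(t^r)=q(p^r)-\langle c,p^r\rangle$ is bounded above. Since $h$ is closed, every limit point of $\{t^r\}$ lies in $\mathrm{dom}(h)=C_h$.

*Case (II).* Here $C_h$ is an interval. Suppose that it has a finite left endpoint $a$; a finite right endpoint is treated symmetrically. On any line parallel to a vector $u\in U$ with $Eu>0$, the cost $q(p)$ differs by a constant from $\varphi_u(Ep)$, where

$$\varphi_u(t)=h(t)+t\,\langle c,u\rangle/(Eu).$$

By Assumption A (b), $\varphi_u(s)<\varphi_u(a)$ for some $s\in C_h$. Since $\varphi_u$ is closed, it exceeds $\varphi_u(s)$ on an interval $[a,a']$ with $a<a'<s$. By convexity, it is strictly decreasing there. Choose one $a'\in(a,t^0]$ that serves for all of the finitely many such $u$.

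No step can lead from $t^r\ge a'$ to $t^{r+1}<a'$, because stopping slightly earlier would give a feasible point of lower cost. By induction, $t^r\ge a'$ for all $r$. Together with the symmetric bound, this shows that all iterates exist and that $\{t^r\}$ lies in a compact subset of $C_h$. **Q.E.D.**
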